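# Hardening by Flattening: How Input Distributions Switch On Classical Hardness in Free-Fermion Re-Uploading Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matchgate circuits on angle-encoded inputs can avoid barren plateaus, but with one encoding layer they are classically simulable. We show that with a constant number of encoding layers, the input distribution decides their simulability. The controlling quantity is the total angle spread $M=\sum_k\mathbb E\sin^2\phi_k$ of the $n$ encoding angles. For $M\le n^{-\delta}$, the output is computable in classical polynomial time, on average over inputs, at every parameter setting. For $M\ge n^{\delta}$, which includes uniform angles, estimating a local output is at least as hard as the decisional Diffie–Hellman problem. The output variance under Haar initialization nevertheless remains inverse polynomial. For the full matchgate family with $L$ encoding layers, it is of order $n^{-1}(1+M)^{-L}$. Hardness follows from an unconditional compilation theorem: $32d+6$ uploads of unknown random angles, separated by free-fermion blocks, simulate any depth-$d$ quantum circuit with unbounded fan-out. Conversely, $L$ uploads can be simulated in fan-out depth $\mathcal O(L)$. The hardness holds on typical inputs and for worst-case parameters.

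## I. Introduction

A useful variational quantum model should avoid barren plateaus (BPs) [2] and should be hard to simulate. These requirements often conflict. The Lie-algebraic theory guarantees large output variance when the circuit has a small dynamical Lie algebra (DLA) that overlaps the input and the readout [3], [4]. The same structure usually provides a classical simulation [5].

Strobl, Mejia, Kuehn and Streit [1] encounter this conflict in their study of input distributions. They show that spreading the encoding angles restores the output variance of a free-fermion circuit whose output vanishes on computational-basis inputs. With one encoding layer, however, that circuit is simulable. When they enlarge the DLA to exponential dimension, no input can prevent concentration. They also train a data re-uploading version of the free-fermion circuit, to which their variance formula does not apply. This leaves a natural question: can the input distribution make one circuit family both free of a BP and classically hard?

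We show that it can, and that the re-uploading circuits of [1] are such a family. No new trainable gates are needed, because the encoded angles supply the non-Gaussian resource. The transition from easy to hard occurs, up to factors $n^{o(1)}$, where the mean off-diagonal input purity of [1] crosses one.

Earlier work describes the neighboring cases. Matchgate circuits are simulable on product inputs [6], [7]. Brod [8] showed that arbitrary one-qubit layers at both the start and the end preserve simulability, and a few non-Gaussian gates in the middle do so as well [9]. Unrestricted use of known one-qubit gates gives universality [6], [7]. Magic input states give evidence of hardness for sampling [10] and have been used in trainable fermionic models [11]. Our hardness result concerns a local expectation value at additive accuracy, with constantly many one-qubit layers whose angles are unknown to the rest of the circuit. Ref. [14] studies few non-Clifford layers in Clifford circuits.

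BP-free models with hard parameter settings have also been obtained through purpose-built constructions [5], [12] and through measurement and feedforward [13]. The model here is unitary, starts from $|0\rangle^{\otimes n}$, and uses a standard ansatz and encoding. We rely on the known power of constant-depth circuits with fan-out [17], [18]. Related cryptographic hardness for local observables of adaptive shallow circuits appears in [19].

In this work, we (i) simulate every parameter setting when the angle spread is small; (ii) compile arbitrary fan-out circuits into the model when the spread is large; (iii) derive hardness at a constant number of uploads; (iv) prove a converse that matches the compilation up to a constant factor in depth; and (v) bound the output variance of the multi-block circuit, with matching orders for matchgates. Section II defines the model and Section III develops the results. Section IV discusses their scope, and the appendices complete the proofs.

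## II. Background

*a) Circuits:* Define the Majorana operators
$$\xi_k=Z_1\cdots Z_{k-1}X_k,\qquad \eta_k=Z_1\cdots Z_{k-1}Y_k .$$
Every Pauli string is proportional to a product of distinct Majorana operators. Their number is the *degree* of the string.

We use the two families of [1]. The *matchgate* group $\mathbb G_{\rm mg}$ has generators $Z_k$ and $X_kX_{k+1}$. It acts on the Majorana operators by conjugation as the full group $SO(2n)$ [7]. Its *off-diagonal* subgroup $\mathbb G_{\rm od}$ has generators $X_kX_{k+1}=-\mathrm i\eta_k\xi_{k+1}$ and $Y_kY_{k+1}=\mathrm i\xi_k\eta_{k+1}$. It acts as $SO(n)\times SO(n)$ on the two chains
$$(\eta_1,\xi_2,\eta_3,\dots),\qquad(\xi_1,\eta_2,\xi_3,\dots).\tag{1}$$
A trainable block is an arbitrary element of the chosen group. Givens rotations convert its orthogonal matrix into $\mathcal O(n^2)$ ansatz gates in polynomial time.

*b) Encoding and Measurement:* One *upload* is the layer $S(\boldsymbol\phi)=\bigotimes_k e^{-\mathrm i\phi_kY_k/2}$. As in the re-uploading experiments of [1], $L$ uploads of the same angles alternate with $L+1$ blocks:
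$$|\psi\rangle=W_LS(\boldsymbol\phi)W_{L-1}\cdots S(\boldsymbol\phi)W_0|0\rangle^{\otimes n},\qquad f_{\boldsymbol\theta}(\boldsymbol\phi)=\langle\psi|O|\psi\rangle .\tag{2}$$
The parameters $\boldsymbol\theta$ specify the blocks. The readout is $O=Z_1$ for matchgates and $O=X_1X_2+Y_1Y_2$ for the off-diagonal family. The last block can move it to any other site or bond. Variances over $\boldsymbol\theta$ refer to independent Haar-random blocks.

*c) Priors:* Let $\phi_k=\pi b_k+\epsilon_k \bmod 2\pi$, with independent jitter $\epsilon_k\sim\mathcal N(0,\sigma^2)$. All results hold for every fixed bit string $\boldsymbol b$. They therefore also hold for the clustered prior of [1], in which $\boldsymbol b$ is uniform. The value $\sigma=\infty$ denotes the uniform prior. Expectations $\mathbb E_{\boldsymbol\phi}$ and root-mean-square (rms) errors refer to the jitter, which is independent of $\boldsymbol\theta$. Put
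$$s=\mathbb E\sin^2\phi_k=\tfrac12(1-e^{-2\sigma^2}),\qquad q=\mathbb E\sin^22\phi_k=\tfrac12(1-e^{-8\sigma^2})\ge s .$$
The *total spread* is $M=ns=\Theta(n\min\{\sigma^2,1\})$. Averaging the closed form of [1] for the off-diagonal input purity gives
$$\mathbb E_{\boldsymbol\phi}[\mathcal P_{\rm od}]=\sum_{t<n,\ t\text{ odd}}(n-t)s^2(1-s)^{t-1}=\Theta(\min\{M,M^2\}).\tag{3}$$
In complexity statements, $\sigma$ is an efficiently computable function of $n$. The output has polynomially bounded derivatives, so rounding parameters and angles causes no difficulty.

*d) Fan-Out Circuits:* A *fan-out circuit* consists of one-qubit gates and CNOT gates with one control and arbitrarily many targets. Gates in one layer act on disjoint qubits. A circuit is *clean* if it returns its ancillas to $|0\rangle$. We use three known results.

- **F1** [17], [18]. If $F$ has polynomial-size, constant-depth threshold circuits ($F\in\mathsf{TC}^0$), then $|x,y\rangle\mapsto|x,y\oplus F(x)\rangle$ has an exact, clean fan-out circuit of polynomial size and constant depth. The conversion is efficient.
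- **F2** [22]. Iterated addition, iterated multiplication and division of integers are in uniform $\mathsf{TC}^0$.
- **F3** [21], see also [20]. Every $k$-qubit unitary has an exact, clean fan-out circuit of constant depth on $2^{\mathcal O(k)}$ qubits. Only Theorem 4 uses this result.

An instance of the *decisional Diffie–Hellman problem* (DDH) [23] consists of a prime $p$, an element $g\in\mathbb Z_p^*$ of given prime order $\nu$, and elements $g^{a_1},g^{a_2},g^{a_3}$. The task is to decide whether $a_3\equiv a_1a_2\pmod\nu$. Its classical hardness is a standard cryptographic assumption.

**Table I. Recurring notation**

| Symbol | Meaning |
|---|---|
| $n$, $L$ | Numbers of qubits and uploads |
| $\boldsymbol b$, $\sigma$ | Cluster bits and jitter width |
| $s$, $q$ | Means of $\sin^2\phi_k$ and $\sin^22\phi_k$ |
| $M=ns$ | Total spread |
| $d$, $w$, $r$ | Depth, width and input length of a fan-out circuit |

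## III. Results

*a) The Threshold:* The main result locates the transition at $M=n^{\pm o(1)}$, that is, at jitter width $\sigma=n^{-1/2\pm o(1)}$.

**Theorem 1.** *There is an absolute constant $L_0$ such that the following holds for both families and all fixed $\delta>0$ and $L\ge1$.*

1. *If $M\le n^{-\delta}$, then for every constant $c$, a classical polynomial-time algorithm computes $f_{\boldsymbol\theta}(\boldsymbol\phi)$ with rms error $\mathcal O(n^{-c})$ for every $\boldsymbol\theta$.*
2. *Let $M\ge n^{\delta}$ and $L\ge L_0$. Suppose a classical randomized polynomial-time algorithm estimates $f_{\boldsymbol\theta}(\boldsymbol\phi)$ for every $\boldsymbol\theta$, with success probability at least $2/3$ over $\boldsymbol\phi$ and its own randomness. The allowed additive error is $1/2$ for matchgates and $1/n$ for the off-diagonal family. Then DDH is solvable in classical randomized polynomial time.*
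3. *If $M\ge n^\delta$, then $\mathbb E_{\boldsymbol\phi}\operatorname{Var}_{\boldsymbol\theta}[f_{\boldsymbol\theta}]=\Omega(n^{-L-4})$.*

The uniform prior has $M=n/2$. The Haar-random rotation used for preprocessing in [1] gives each fixed nonzero input this prior, and so places it in the hard regime. We prove the three parts in order.

*b) Clustered Regime:* For small spread we expand in the number of coordinates that leave their cluster centers. The scale $n^{-1/2}$ is familiar from average-case small-angle surrogates [15]. Here each angle occurs in several layers, and the expansion must hold for arbitrary blocks.

**Theorem 2.** *Fix $L$. For every $K\ge1$, a classical algorithm running in time $n^{\mathcal O(K)}$ computes an estimate $\tilde f_{\boldsymbol\theta}(\boldsymbol\phi)$ such that, for every $\boldsymbol\theta$,*
$$\mathbb E_{\boldsymbol\phi}|f_{\boldsymbol\theta}-\tilde f_{\boldsymbol\theta}|^2\le4\sum_{j>K}\frac{(5L^2M)^j}{j!}.\tag{4}$$

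*Proof.* Write $\phi_k=\pi a_k+e_k \bmod 2\pi$ with $a_k\in\{0,1\}$ and $|e_k|\le\pi/2$. Conditioned on $\boldsymbol a$, the $e_k$ are independent and symmetric. Their conditional variances $v_k$ satisfy $\mathbb E v_k\le\pi^2s/4$.

Fix $\boldsymbol a$ and set $g(\boldsymbol e)=f_{\boldsymbol\theta}(\pi\boldsymbol a+\boldsymbol e)$. A derivative acts on one of $2L$ encoding factors and inserts an operator of norm $1/2$. Since $\|O\|\le2$, every partial derivative of order $j$ is bounded by $2L^j$.

Let $\boldsymbol e_U$ agree with $\boldsymbol e$ on $U$ and vanish elsewhere. Inclusion–exclusion gives
$$g=\sum_{J\subseteq[n]}g_J,\qquad g_J(\boldsymbol e)=\sum_{U\subseteq J}(-1)^{|J\setminus U|}g(\boldsymbol e_U).$$
We take $\tilde f_{\boldsymbol\theta}=\sum_{|J|\le K}g_J$.

The term $g_J$ applies the difference $h\mapsto h(e_k)-h(0)$ in each coordinate $k\in J$. This difference integrates $h'$ over an interval of length $|e_k|$. By symmetry and Taylor's formula, its mean integrates $h''$ against a measure of mass $v_k/2$. In $\mathbb E[g_Jg_{J'}\mid\boldsymbol a]$, first average the coordinates that occur in only one factor. This yields
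$$\big|\mathbb E[g_Jg_{J'}\mid\boldsymbol a]\big|\le4\prod_{k\in J\cap J'}L^2v_k\prod_{k\in J\triangle J'}\frac{L^2v_k}{2}.$$
All pairs with a given union $U$ contribute at most $4\prod_{k\in U}2L^2v_k$. Summing over $|U|>K$ and averaging over the independent $a_k$ proves (4), because $\pi^2/2<5$.

It remains to compute $g(\boldsymbol e_U)$ for $|U|\le K$. At this point each upload is a linear combination of $2^{|U|}$ Pauli strings. Expand all uploads and commute the blocks through the strings until they cancel between bra and ket. Each of the at most $2\cdot4^{LK}$ terms is the vacuum expectation of a product of $\mathcal O(nL)$ linear combinations of Majorana operators. Wick's theorem evaluates it as a Pfaffian in polynomial time [6]. ∎

For $M\le n^{-\delta}$, a constant $K$ gives any prescribed inverse-polynomial error. This proves Theorem 1(1). For general $M$, rms error $\varepsilon$ costs time $n^{\mathcal O(1+M+\log(1/\varepsilon))}$.

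*c) Spread Regime:* For large spread, the uploads can be converted into precise interacting gates. The difficulty is that the angles are unknown, and a constant number of uses cannot determine any of them accurately. We instead make many angles contribute weakly to the same gate, so that their fluctuations average out.

**Theorem 3.** *Let $C$ be a fan-out circuit of depth $d\ge1$ on $w$ qubits. Let $C(\boldsymbol z)$ be the expectation of $Z$ on its output qubit when it starts from $|\boldsymbol z\rangle|0\rangle^{\otimes(w-r)}$. Suppose $n\ge20w^2$, $\sigma>0$ and $L\ge32d+6$. In either family, one can efficiently compute parameters $\boldsymbol\theta$, independent of $\boldsymbol b$ and of the jitter, such that $f_{\boldsymbol\theta}(\boldsymbol\phi)=h(\boldsymbol\phi)F(\boldsymbol\phi)$ with*
$$\Big(\mathbb E_{\boldsymbol\phi}|F(\boldsymbol\phi)-C(\boldsymbol z)|^2\Big)^{1/2}\le\frac{225\,dw}{\sqrt M}+6r\sigma .\tag{5}$$
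*Here $z_j=b_{4j+1}\oplus b_{4j+3}$. The prefactor is $h=1$ for matchgates and $h=\sin2\phi_{4w+5}\,\sin2\phi_{4w+6}$ for the off-diagonal family. For $r=0$ the last term is absent, and $\sigma=\infty$ is allowed.*

*Proof.* Until the readout we use only blocks in $\mathbb G_{\rm od}$, so one construction covers both families. Consecutive group elements merge into one block, and global phases are ignored.

*Step 1: Selecting sites.* The group contains $Z_kZ_{k+1}\propto X_kX_{k+1}Y_kY_{k+1}$, and hence every product of an even number of $Z$ operators. Conjugating an upload by such a product reverses the corresponding angles. We reserve site $n$ to adjust the parity. It stays unentangled and is ignored. Two uploads with suitable sign patterns then implement
$$\exp\Big(-\mathrm i\sum_{k<n}\kappa_k\phi_kY_k\Big)\quad\text{for any }\boldsymbol\kappa\in\{0,\pm1\}^{n-1}.\tag{6}$$

*Step 2: Layout.* Call the odd site $2j-1$ *mode* $j$. By (1), the group contains all rotations of the $\xi$ operators of the modes, and separately all rotations of their $\eta$ operators. These rotations commute with $Z$ on every even site. In Steps 2–5 the even sites are in $|0\rangle$, so we delete them and index operators and angles by modes. The available generators then include
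$$X_jY_{j+1}=-\mathrm i\eta_j\eta_{j+1},\qquad Y_jX_{j+1}=\mathrm i\xi_j\xi_{j+1}.$$

Put $m=\lfloor n/(20w)\rfloor\ge w$. From left to right, allocate:

- two reference modes, with $\chi=\mathrm i\xi_1\xi_2=Y_1X_2$;
- modes $2j+1$ and $2j+2$ for logical qubit $j\le w$, with logical basis $|00\rangle,|11\rangle$;
- one readout mode;
- $w$ *segments*, each containing $m$ adjacent pairs of modes, called *cells*, followed by a *dock* of $w$ modes.

This uses $N=2w+3+w(2m+w)\le8wm$ modes, so $2N<n$. The *code space* has arbitrary reference and logical states, with all remaining modes in $|0\rangle$. The logical operators are $\bar Z_j=Z_{2j+1}$ and $\bar Y_j=X_{2j+1}Y_{2j+2}$. Rotations generated by $\bar Y_j$ need no upload.

*Step 3: Controlled uploads.* We conjugate (6) by two kinds of group elements.

The first is a signed exchange of modes $j<j'$, which rotates both planes $(\xi_j,\xi_{j'})$ and $(\eta_j,\eta_{j'})$ by $\pi/2$. It exchanges $Z_j$ and $Z_{j'}$. Since $Y_u=Z_1\cdots Z_{u-1}\eta_u$, it multiplies $Y_u$ by $Z_jZ_{j'}$ when $j<u<j'$, and fixes $Y_u$ when $u\notin[j,j']$. The same holds for $X_u$.

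Let $J_1,\dots,J_w$ be disjoint, possibly empty, sets of logical qubits, and define
$$P_t=\prod_{j\in J_t}\bar Z_j,\qquad Q_t=P_tP_{t+1}\cdots P_w,\qquad Q_{w+1}=I .$$
For every $t$, exchange the first modes of the qubits in $J_t$ with distinct modes of dock $t$. Since the docks have $Z=1$, this multiplies $X_u$ and $Y_u$ by $Q_t$ in every cell of segment $t$. Using dock $t-1$ instead, and leaving $J_1$ in place, gives the factor $Q_{t+1}$.

The second element is the cyclic shift $\xi_j\mapsto\xi_{j+2\bmod N}$ that fixes every $\eta_j$. It is an even permutation and therefore belongs to the group. For $3\le u<N$, it maps
$$Y_u\propto\xi_1\cdots\xi_{u-1}\,\eta_1\cdots\eta_u\ \longmapsto\ \xi_3\cdots\xi_{u+1}\,\eta_1\cdots\eta_u\propto\chi X_{u+1}.$$
By Hermiticity, the image of $Y_u$ is $\pm\chi X_{u+1}$. The sign is known and can be absorbed into $\kappa_u$. The exchanges fix $\chi$.

Write $u\in t$ when $(u,u+1)$ is a cell of segment $t$. Two conjugated uses of (6), or four uploads, now implement
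$$A=\prod_{t=1}^w\prod_{u\in t}e^{\mathrm i\phi_u\chi Q_tX_{u+1}}\;e^{-\mathrm i\phi_uQ_{t+1}Y_u}.\tag{7}$$
The same unknown angle appears on both modes of a cell. The inverse $A^\dagger$ also takes four uploads.

*Step 4: Averaging the angles.* Given $\alpha_1,\dots,\alpha_w\in[-\pi,\pi]$, set
$$H_u=X_uY_{u+1}-Y_uX_{u+1},\qquad G=\sum_t\frac{\alpha_t}{mq}\sum_{u\in t}H_u .$$
The unitary $e^{\mathrm iG}$ is an allowed block. We call $A^\dagger e^{\mathrm iG}A$ a *round*. It takes eight uploads. We claim that every unit vector $\Psi$ in the code space that is independent of the jitter satisfies
$$\mathbb E_{\boldsymbol\phi}\Big\|\big(A^\dagger e^{\mathrm iG}A-e^{\mathrm i\chi\sum_t\alpha_tP_t}\big)\Psi\Big\|^2\le\frac{2\pi^2w}{mq}.\tag{8}$$

Both unitaries preserve the joint eigenspaces of $\chi$ and the $\bar Z_j$. These are orthogonal, so we may take $\Psi$ in one of them and treat $\chi$, $P_t$ and $Q_t$ as signs. The cell modes of $A\Psi$ are then in a product state with
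$$\langle X_u\rangle=Q_{t+1}\sin2\phi_u,\qquad\langle Y_{u+1}\rangle=\chi Q_t\sin2\phi_u,\qquad\langle Y_u\rangle=0,$$
and $\langle Z_u\rangle=\langle Z_{u+1}\rangle=\cos2\phi_u$. Using $Q_tQ_{t+1}=P_t$ and $H_u^2=2-2Z_uZ_{u+1}$, we obtain
$$\langle H_u\rangle=\chi P_t\sin^22\phi_u,\qquad\langle H_u^2\rangle=2\sin^22\phi_u .\tag{9}$$
The unknown sign of the angle has canceled.

After averaging over the jitter, the cells remain independent. In this averaged state, $G$ has mean $\mu=\chi\sum_t\alpha_tP_t$ and variance at most
$$\sum_t\frac{\alpha_t^2}{(mq)^2}\cdot m\cdot2q\le\frac{2\pi^2w}{mq}.$$
The left side of (8) equals $\mathbb E_{\boldsymbol\phi}\|(e^{\mathrm iG}-e^{\mathrm i\mu})A\Psi\|^2$. It is at most this variance, since $|e^{\mathrm ix}-e^{\mathrm i\mu}|\le|x-\mu|$. This proves (8).

*Step 5: Simulating one layer.* First take $\chi=1$. By the $YZY$ Euler decomposition, a layer of one-qubit gates needs one round. A fan-out gate with control $j$ and target set $J$ is conjugate, by Hadamard gates on $J$, to
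$$\exp\!\Big[\tfrac{\mathrm i\pi}{4}(1-\bar Z_j)(1-\bar Z_J)\Big],\qquad\bar Z_J=\prod_{l\in J}\bar Z_l .$$
The terms $\bar Z_j$ and $\bar Z_J$ need one round, and their product needs another. Disjoint gates share these rounds. Including the Hadamard gates, each layer of $C$ takes at most four rounds, or 32 uploads.

For $\chi=-1$, the same sequence implements the complex-conjugate circuit, because the $\bar Y$ rotations are real. Its output distribution on a basis input is identical. The initial state of the reference therefore does not matter. This use of a reference for the imaginary unit follows real-amplitude computation [24].

*Step 6: Loading and total error.* We return to physical site labels. Begin with $S(\boldsymbol\phi)$, exchange the two modes of each logical qubit $j\le r$, and apply an upload with reversed angles. Each exchange acts only on sites $4j+1,4j+2,4j+3$, and the uploads cancel on the other sites below $n$. Without jitter, these three sites end in $|z_j,0,z_j\rangle$. With jitter, the state changes in norm by at most $\sum|\epsilon_k|$, summed over $3r$ sites. The rms loading error is thus at most $3r\sigma$.

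Replace the loading and the rounds by their ideal versions, one at a time from the start. At each replacement, the preceding ideal state is independent of the jitter, and the subsequent operations are unitary. Thus (8) applies even though all rounds reuse the same angles. Since $mq\ge M/(40w)$, the triangle inequality bounds the rms state error by
$$3r\sigma+4d\pi\sqrt{2w/(mq)}\le3r\sigma+4\pi\sqrt{80}\;dw/\sqrt M .$$
The error in the expectation of a norm-one observable is at most twice this, which is bounded by the right side of (5).

*Step 7: Readout.* For matchgates, the last block maps $Z_1$ to $\bar Z$ of the output qubit.

For the off-diagonal family, let $i=4w+5$ be the site of the readout mode. The loading, the $\bar Y$ rotations, $A$ and $e^{\mathrm iG}$ all commute with $Z_i$ and $Z_{i+1}$. This also holds outside the code space, where the generators in (7) only acquire additional $Z$ factors. Hence sites $i$ and $i+1$ are exactly in $|00\rangle$.

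Conjugate (6) by an exchange of the output qubit's first mode with a dock mode. This implements $e^{-\mathrm i\phi_iQY_i}$, where $Q$ is a product of two $Z$ operators that equals the output $\bar Z$ on the code space. Then apply $e^{-\mathrm i\phi_{i+1}Y_{i+1}}$. After these four uploads,
$$\langle X_iX_{i+1}+Y_iY_{i+1}\rangle=\sin2\phi_i\,\sin2\phi_{i+1}\,\langle Q\rangle .$$
The last block moves the readout to this bond, and we take $F=\langle Q\rangle$.

We have used at most $2+32d+4$ uploads. Within its group, $O$ is conjugate to $Y_1Y_2$ for matchgates and to $Y_1Y_2+Y_2Y_3$ for the off-diagonal family. Both operators commute with $S(\boldsymbol\phi)$. Any surplus uploads can therefore be placed at the end without changing the output. ∎

*d) Hardness:* Appendix B gives a fan-out circuit of absolute constant depth $d_0$ and polynomial width that decides DDH with error probability at most $1/50$. It uses classically precomputed repeated squares of the instance. Hard-wire these into the circuit, so that $r=0$, and put $L_0=32d_0+6$.

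If $M\ge n^\delta$, some $n$ polynomial in $\log p$ makes (5) at most $1/100$. By Markov's inequality, with probability at least $0.99$, we have $|F|\ge3/4$ and the sign of $F$ gives the answer. For matchgates, additive error $1/2$ preserves this sign.

For the off-diagonal family, each angle has density $\mathcal O(s^{-1/2})$. Hence $\Pr[|\sin2\phi_k|<\sqrt{2/n}]=\mathcal O(M^{-1/2})$, and $|h|\ge2/n$ with probability $1-o(1)$. The value of $h$ is known, so additive error $1/n$ again determines the sign of $F$.

Drawing $\boldsymbol\phi$ and calling the assumed estimator thus decides DDH with probability above $0.6$. Repetition reduces the error and proves Theorem 1(2).

Theorem 3 has two further consequences. For $n^{\delta-1/2}\le\sigma\le n^{-\delta}$, the repeated squares can be loaded from $\boldsymbol b$. One parameter setting, depending only on $p$ and $\nu$, then handles all instances in that group. It has no polynomial-size classical surrogate of the above accuracy that is valid for all $\boldsymbol b$, unless DDH has polynomial-size circuits. Second, if $L$ may grow polynomially, $C$ can be any polynomial-size quantum circuit, and estimation becomes $\mathsf{BQP}$-hard whenever $M\ge n^\delta$.

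*e) A Matching Upper Bound:* Each block can be a deep circuit. Even so, the model cannot do much more than Theorem 3 provides.

**Theorem 4.** *For every $\boldsymbol\theta$ and $\varepsilon>0$, a fan-out circuit of depth $\mathcal O(L)$ and width $\operatorname{poly}(n,L,1/\varepsilon)$ prepares the state (2) within norm error $\varepsilon$ for all $\boldsymbol\phi$. The input enters this circuit only through $L$ copies of $S(\boldsymbol\phi)$.*

Appendix C proves this by compressing every matchgate block to constant depth. Above the threshold, the number of uploads therefore corresponds to fan-out depth up to a constant factor, with polynomial overhead in width. In particular, constant-upload models are approximated by ordinary quantum circuits of logarithmic depth. One should not expect them to be $\mathsf{BQP}$-hard.

*f) Output Variance:* The spread that makes the model hard reduces its variance only polynomially.

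**Theorem 5.** *Fix $L\ge1$. For matchgates, uniformly in $\sigma$,*
$$\mathbb E_{\boldsymbol\phi}\operatorname{Var}_{\boldsymbol\theta}[f_{\boldsymbol\theta}]=\Theta\!\left(\frac1{n(1+M)^L}\right),\tag{10}$$
*and every individual input has variance at least $(3n)^{-L-1}$. For the off-diagonal family with $n\ge5$, every input satisfies*
$$\operatorname{Var}_{\boldsymbol\theta}[f_{\boldsymbol\theta}]\ge\binom n2^{-L-1}\Big(\frac n2-1\Big)^{L-1}\sum_{k<n}\sin^2\phi_k\sin^2\phi_{k+1}.\tag{11}$$

The proof is in Appendix A. The mean of the right side of (11) is $\Omega(M^2n^{-L-4})$. Together with (10), this proves Theorem 1(3).

These bounds also control output gradients. Let $\partial_P$ differentiate along $W_L\mapsto e^{-\mathrm i\theta P/2}W_L$, where $P$ runs over the Pauli basis of the DLA. Each string in $O$ anticommutes with $\lambda$ basis strings, where $\lambda=4(n-1)$ for matchgates and $\lambda=2(n-2)$ for the off-diagonal family. Hence $\sum_P\partial_P^2f=-\lambda f$, and integration by parts gives $\mathbb E_{\boldsymbol\theta}\sum_P(\partial_Pf)^2=\lambda\operatorname{Var}_{\boldsymbol\theta}[f]$.

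The variance cost of hardness can be much smaller than for uniform angles. Suppose that $\ell$-bit DDH requires time $2^{\ell^\gamma}$ for some $\gamma>0$. The reduction only needs $M\ge\operatorname{poly}(\ell)$, so we may take $\log n=\ell^{\gamma/2}$ and $M$ polylogarithmic in $n$. The matchgate model then has no polynomial-time simulation, while its mean variance is $1/(n\operatorname{polylog}n)$. This is within logarithmic factors of the simulable single-upload model of [1].

## IV. Conclusion

For free-fermion circuits with constantly many uploads, the total angle spread controls both output variance and computational power. Below the threshold, every parameter setting is simulable on typical inputs. Above it, the model realizes constant-depth quantum computation with fan-out and retains inverse-polynomial variance. By (3), the mean input purity introduced to diagnose flat outputs also locates this transition. Table II summarizes the regimes.

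**Table II. Summary for fixed $L\ge L_0$.** Simulation refers to worst-case parameters and typical inputs in either family.

| Total spread | Mean purity $\mathcal P_{\rm od}$ | Mean matchgate variance | Classical simulation |
|---|---|---|---|
| $M\le n^{-\delta}$ | $\Theta(M^2)$ | $\Theta(1/n)$ | Polynomial time |
| $1\le M\le\operatorname{polylog}n$ | $\Theta(M)$ | $\Theta(n^{-1}M^{-L})$ | Quasi-polynomial time |
| $M\ge n^{\delta}$ | $\Theta(M)$ | $\Theta(n^{-1}M^{-L})$ | DDH-hard |
| Uniform angles | $\Theta(n)$ | $\Theta(n^{-L-1})$ | DDH-hard |

Theorems 2–5 are unconditional, while the separation from classical computation assumes that DDH is hard. The constant $L_0$ is large and has not been optimized, so the result is asymptotic. The smallest hard number of uploads remains open, as does polynomial-time simulation at $M=\Theta(1)$. Under the uniform prior, the hard instance is carried by the parameters, and the angles supply only the non-Gaussian resource.

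We do not show that training finds the hard parameters. They are necessarily atypical for matchgates: Appendix A shows that Haar-random blocks can be simulated on average for any polynomial number of uploads. For this architecture, simulability at random initialization therefore does not extend to the whole model class, unless DDH is easy.

## Appendix A. Output Variance

In both families, averaging over $W_L$ annihilates $O$. The variance therefore equals $\mathbb E_{\boldsymbol\theta}f_{\boldsymbol\theta}^2$.

*a) A Markov Chain on Degrees:* We start with matchgates and use the decomposition by Majorana degree, as Ref. [16] does for one block. The operator $Y_1=\eta_1$ acts on the Majorana operators with determinant $-1$. It commutes with $S(\boldsymbol\phi)$, normalizes $\mathbb G_{\rm mg}$ and reverses $Z_1$. Inserting random factors of $Y_1$ after the blocks and moving them to the readout leaves the distribution of $f^2$ unchanged. We may thus take the blocks Haar-random in $O(2n)$.

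Under $O(2n)$, the degree-$k$ operator spaces are irreducible and pairwise inequivalent, with dimensions $D_k=\binom{2n}k$. By Schur orthogonality, a random block removes cross terms and spreads the squared Pauli coefficients uniformly within each degree.

For a string $P$, the squared Pauli coefficients of $S^\dagger PS$ describe a simple random process. Independently at each site $j$, it exchanges $X$ and $Z$ with probability $\sin^2\phi_j$. Let $T_{kl}(\boldsymbol\phi)$ be the probability that a uniform string of degree $k$ acquires degree $l$. Let $p_k$ be the fraction of degree-$k$ strings that are diagonal, so $p_{2j}=\binom nj/\binom{2n}{2j}$ and $p_{2j+1}=0$. Then
$$\operatorname{Var}_{\boldsymbol\theta}[f_{\boldsymbol\theta}(\boldsymbol\phi)]=(T^Lp)_2 .\tag{12}$$

The exchange process is symmetric, so $D_kT_{kl}=D_lT_{lk}$. Consequently $T$ is a contraction in the $\ell^2$ norm with weights $D_k$. Since $\binom nj^2\le\binom{2n}{2j}$, we have $\sum_kD_kp_k^2\le n+1$. Thus
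$$(T^jp)_k\le\sqrt{(n+1)/D_k}\qquad\text{for all }j\ge0.\tag{13}$$

*b) Lower Bound:* The path that stays at degree two contributes $T_{22}^L/(2n-1)$. Counting only the unchanged strings $Y_jZ\cdots ZY_l$ gives
$$T_{22}\ge\frac1{D_2}\sum_{j<l}\ \prod_{j<i<l}\cos^2\phi_i .$$
Adjacent pairs alone give $T_{22}\ge1/(3n)$, which proves the pointwise bound. Averaging gives
$$\mathbb E_{\boldsymbol\phi}T_{22}\ge D_2^{-1}\sum_{t=1}^{n-1}(n-t)(1-s)^{t-1}=\Omega\big((1+M)^{-1}\big),$$
since the terms with $t\le\min\{n/2,1/s\}$ are each at least $n/8$. Jensen's inequality proves the lower bound in (10).

*c) Upper Bound:* Put $K=2L+3$ and assume $n>K$. Call a degree *central* if $K\le k\le2n-K$, and *extreme* otherwise. Stop each path at its first central degree and apply (13). The total contribution of these paths to (12) is at most
$$\sqrt{(n+1)/D_K}=\mathcal O(n^{(1-K)/2}).\tag{14}$$
This is $\mathcal O(n^{-L-1})$, which is within the required bound because $1+M\le n$.

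There are only constantly many remaining paths, and none reaches degree zero. If such a path ends below degree $2n$, its final factor is $p_k=\mathcal O(1/n)$. If it ends at $2n$, reversing it introduces the factor $D_{2n}/D_2=\mathcal O(1/n)$. By Hölder's inequality, it suffices to prove
$$\mathbb E_{\boldsymbol\phi}\big[(T_{kl})^L\big]=\mathcal O\big((1+M)^{-L}\big)\tag{15}$$
for nonzero extreme degrees $k$ and $l$.

Let $P$ be a uniform string of degree $k$, and let $\mathcal Z(P)$ be the set of sites where it has a $Z$. We first show
$$\Pr[|\mathcal Z(P)|\le t]\le2K(t+1)/n .\tag{16}$$
Order the Majorana operators as $\xi_1,\eta_1,\xi_2,\dots$. For $k<K$, every site strictly between the last two Majorana factors carries a $Z$. If $k=1$, place the missing factor at position zero. The event in (16) forces the last gap to be at most $2t+3$. Each gap value has probability at most $\binom{2n-1}{k-1}/D_k=k/(2n)$, which gives (16).

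For $k>2n-K$, every site after the last omitted Majorana operator carries a $Z$. If $t<n$, the event forces one of the fewer than $K$ omitted operators into the last $t+1$ sites. A union bound gives (16), which is trivial for $t\ge n$.

For $0<\beta\le1$, summation by parts in (16) gives
$$\mathbb E_Pe^{-\beta|\mathcal Z(P)|}\le\frac{2K}{n(1-e^{-\beta})}\le\frac{4K}{n\beta}.$$
A string of extreme degree has fewer than $K$ factors $X$ or $Y$. Reaching degree $l$ therefore requires fewer than $K$ exchanges on $\mathcal Z(P)$. Markov's inequality gives
$$T_{kl}\le2^K\,\mathbb E_P\prod_{j\in\mathcal Z(P)}\big(1-\tfrac12\sin^2\phi_j\big).$$
Write the $L$-th power using independent strings $P_1,\dots,P_L$. Keep one factor for each site in the union of their sets $\mathcal Z(P_i)$. This union has size at least $L^{-1}\sum_i|\mathcal Z(P_i)|$. Averaging over the angles yields, for $s>0$,
$$\mathbb E_{\boldsymbol\phi}\big[(T_{kl})^L\big]\le2^{KL}\Big(\mathbb E_Pe^{-s|\mathcal Z(P)|/(2L)}\Big)^L\le\Big(\frac{2^{K+3}KL}{M}\Big)^L .$$
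Together with $T_{kl}\le1$, this proves (15) and hence (10).

*d) Random Parameters:* Bound (14) holds for any $3\le K<n$, any input and any $L$. Propagate the readout backward and discard central degrees after every upload, as in Majorana propagation [25]. This takes time $Ln^{\mathcal O(K)}$, because the required matrix elements are minors or products of one-site factors. The truncation commutes with conjugation by $Y_1$, and distinct degree paths are orthogonal under $O(2n)$. The mean squared error over $\boldsymbol\theta$ is therefore at most (14). This is the average-case simulation mentioned in Section IV.

*e) Off-Diagonal Family:* Expand $f$ into Pauli paths, with strings $P'_j$ immediately before and $P_j$ immediately after upload $j$. Consider the paths
$$P_1'=Z_kZ_{k+1},\qquad P_1=X_kX_{k+1},\qquad P_j'=P_j=Y_{l_j}Y_{l_j+1}\quad(j\ge2),$$
where each $l_j$ has parity opposite to $k$. All the $P_j$ are then quadratic in the same chain of (1).

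Each such path is orthogonal, over $\boldsymbol\theta$, to every other path. To see this, insert independent uniform elements of the Pauli group generated by the $X_iX_{i+1}$ and $Y_iY_{i+1}$ on both sides of each upload. Haar invariance absorbs them. Their average removes a cross term unless corresponding strings differ by one of $I$, $X^{\otimes n}$, $Y^{\otimes n}$ and $Z^{\otimes n}$. A nontrivial factor would give $P_j$ degree at least $n-2>2$, or give $P'_j$ support of size at least $n-2$. Blocks preserve degree and uploads preserve support. Working backward from the quadratic readout, every factor must therefore be $I$.

The quadratic operators of one chain form an irreducible space of dimension $\binom n2$, which contains exactly one string of $O$. Each of $W_1,\dots,W_L$ thus contributes $\binom n2^{-1}$ to the path's second moment. The string $Z_kZ_{k+1}$ lies in the irreducible space of operators that are quadratic in both chains. This space has dimension $\binom n2^2$ and contains $\binom n2$ diagonal strings, so $W_0$ contributes another $\binom n2^{-1}$.

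The first upload contributes $\sin^2\phi_k\sin^2\phi_{k+1}$, and each later upload contributes one. Each $l_j$ has at least $n/2-1$ choices. Summing proves (11). ∎

## Appendix B. Diffie–Hellman in Constant Depth

We use parallel phase estimation [26], [27], [17]. A final product test avoids modular inversion, so that the decision itself has constant depth.

Let $\ell$ be the bit length of $p$, and assume $\nu\ge100$, since smaller orders are easy. Put $a_0=1$ and $h_i=g^{a_i}$ for $0\le i\le3$. Precompute $h_i^{2^j}\bmod p$ for $0\le j\le\ell$. For each pair $(i,j)$, prepare $\mathcal O(\log\ell)$ control qubits in $|+\rangle$. Compute, modulo $p$, the product of the elements selected by all controls. By F1 and F2, this takes constant depth with clean ancillas.

The resulting state is the one obtained by applying controlled multiplications to $|1\rangle$. The state $|1\rangle$ is the uniform superposition of $\nu$ orthonormal eigenvectors, indexed by $u\in\mathbb Z_\nu$, on which multiplication by $g^a$ has eigenvalue $e^{2\pi\mathrm iua/\nu}$. The controls are therefore in a uniform mixture, over $u$, of product states. Those labeled $(i,j)$ have relative phase $2\pi\,2^j\omega_i$, where $\omega_i=ua_i/\nu$.

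Measure half of each group in the $X$ basis and half in the $Y$ basis. By Hoeffding's inequality, with probability at least $0.99$, all the values $2^j\omega_i$ can be estimated within $1/16$ modulo one. Round the estimates to multiples $\tilde\omega_{ij}$ of $1/8$. Each is a function of $\mathcal O(\log\ell)$ bits and is computed by a polynomial-size table. We have $\tilde\omega_{ij}\equiv2^j\omega_i+e_{ij}\pmod 1$ with $|e_{ij}|\le1/8$.

Let $[x]$ denote the representative of $x$ modulo one in $(-1/2,1/2]$. Then $[\tilde\omega_{ij}-2\tilde\omega_{i,j-1}]=e_{ij}-2e_{i,j-1}$, and telescoping gives
$$\tilde\omega_{i0}+\sum_{j=1}^{\ell}2^{-j}[\tilde\omega_{ij}-2\tilde\omega_{i,j-1}]\equiv\omega_i+2^{-\ell}e_{i\ell}\pmod1 .$$
Multiplying by $\nu$ and rounding recovers $v_i=ua_i\bmod\nu$. Accept exactly when
$$v_1v_2\equiv v_0v_3\pmod\nu .$$
For $u\ne0$, this is equivalent to $a_1a_2\equiv a_3$. The error probability is at most $1/100+1/\nu\le1/50$.

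All post-processing is in $\mathsf{TC}^0$ by F2. Deferring the measurements and applying F1 gives a constant-depth fan-out circuit with one output qubit. Its $Z$ expectation has magnitude at least $0.96$, and its sign gives the answer. ∎

## Appendix C. Matchgate Blocks in Constant Depth

It suffices to implement one block with error $\varepsilon/(L+1)$. For $U\in U(n)$, let $\Gamma(U)$ be the number-preserving unitary that fixes the vacuum and acts as $U$ on the creation operators $a_j^\dagger$. The Bloch–Messiah decomposition writes every matchgate block, up to phase, as $\Gamma(U_1)B\,\Gamma(U_2)$. Here $B$ is one layer of two-qubit gates on adjacent pairs. We only need to implement $\Gamma(U)$.

*a) One Particle:* Any unitary on the span of the $k$-bit strings of weight at most one has a constant-depth fan-out implementation of size $\operatorname{poly}(k)$. Convert the string to the binary address of its occupied position, using F1 to compute the address and erase the string. Apply F3 to the $\lceil\log_2(k+1)\rceil$ address qubits, and convert back.

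*b) Dilution:* Replace mode $j$ by $R$ modes $(j,t)$, and let $E$ be the isometry defined by
$$a_j^\dagger\longmapsto R^{-1/2}\sum_{t=1}^Ra_{j,t}^\dagger .$$
It satisfies $\Gamma(U\otimes I_R)E=E\,\Gamma(U)$. When the modes are ordered first by $j$, it acts separately on each original qubit. It sends $|0\rangle$ to $|0^R\rangle$ and $|1\rangle$ to the uniform superposition of weight-one strings. By the preceding paragraph, $E$ has constant depth.

Reorder the modes first by $t$. Besides relabeling qubits, this multiplies each occupation state by $-1$ for every inverted pair of occupied modes. These signs form a product of controlled-$Z$ gates. They take constant depth after fanning out each occupation bit.

In the new order, $\Gamma(U\otimes I_R)$ is $\Gamma(U)^{\otimes R}$. Replace each factor by a constant-depth circuit that agrees with it on states of at most one particle. Finally, undo the reordering and the circuit for $E$.

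Let $\Pi$ project onto the configurations in which two particles share a label $t$. The operator $E^\dagger\Pi E$ is diagonal in the occupation basis. Its entries are collision probabilities for at most $n$ independent uniform labels, so they are at most $\binom n2/R$. The replacement is exact on the kernel of $\Pi$. Its norm error on any input is therefore at most $2\sqrt{\binom n2/R}$. Taking $R=\lceil2n^2(L+1)^2/\varepsilon^2\rceil$ for each of $\Gamma(U_1)$ and $\Gamma(U_2)$ would give error $\varepsilon/(L+1)$ per factor, so four times this value suffices for the block. Summing over the $L+1$ blocks proves Theorem 4. ∎
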